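# Exact Age of Computing under a Hard Deadline in Stable M/M/1-M/M/1 Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Computing (AoC) measures the freshness of results when tasks are first transmitted and then processed. Under a hard deadline, a late task occupies both servers but its result is discarded. For the first-come, first-served M/M/1-M/M/1 system, Chen, Zhuang, and Yang approximated the time-average AoC at light load and left its exact value open. We determine this value for every deadline and all stable rates, in terms of a ratio of two Fredholm determinants with explicit one-dimensional kernels. We also obtain the Laplace transform of the stationary AoC and explicit two-sided bounds on its mean. For fixed service rates and deadline, we then describe both ends of the stability region. In light traffic, the earlier approximation exceeds the true value by an amount that tends to a positive constant, so it is not a lower bound as had been stated. In heavy traffic, it is too small by an unbounded factor. If $\mu$ is the smaller service rate and $d$ its excess over the arrival rate, the average AoC is asymptotic to $\mu/d^2$ for unequal service rates, and to $\frac{3\sqrt3}{2\pi}\mu d^{-2}\ln(\mu/d)$ for equal ones.

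## I. Introduction

In edge and fog computing, a task crosses a communication link and then waits for a processor. Its result is often useful only if both phases finish within a deadline. The Age of Computing (AoC) of Chen, Zhuang, and Yang [1] adapts the Age of Information (AoI) [2] to this setting. Under a hard deadline, it is the time since the arrival of the newest task that has been completed on time.

The hard deadline is difficult to analyze because late tasks remain in the queues and delay their successors. Deadline violations therefore come in runs, and the AoC grows throughout each run. Its average depends on the joint law of arbitrarily many consecutive delays. This paper computes that average for the basic model of [1], the M/M/1-M/M/1 tandem.

### A. Related Work

The relevant literature falls into two groups.

*1) Freshness in Tandems and under Deadlines:* Without a deadline, the peak AoI distribution and the average AoI of the M/M/1-M/M/1 tandem are known; see [3] and [4]. Deadlines in a single queue were studied in [6], [7]. There, an expired packet is removed and causes no further congestion. Akar and Telek [5] used Fredholm equations for a different freshness problem, age-based server selection with a one-task buffer.

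The closest work is [1]. It gives a closed form for the soft deadline. For the hard deadline, its Theorem 5 gives an approximation that treats successive delays as independent, intended for arrival rates far below both service rates. Its Remark 3 states that this approximation is a lower bound. We know of no exact evaluation of the hard-deadline AoC in this tandem.

*2) Transient Behavior of Queues in Series:* Blanc [8] obtained the Laplace transform of the probability that two queues in series are empty, by solving a boundary value problem. Our Lemma 2 follows his approach. Dieker and Warren [9] found determinantal transition kernels for the recursion governing departure times, and an exponential version appears in [10]. The determinant in our Lemma 3 is an integrated form of these kernels. We prove both lemmas in the forms we need. We also use the classical link between hitting times and potential kernels [12, Ch. 2]. The new step is to express the passage to the first on-time task as a uniquely solvable equation on an interval.

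### B. Contributions

All results concern the stable first-come, first-served M/M/1-M/M/1 system with a deadline $0<w<\infty$.

We first give the exact average AoC (Theorem 1) and the Laplace transform of the stationary AoC (Theorem 2). This replaces the approximation in [1, Theorem 5] by an identity and removes its light-load condition. The underlying equation is well conditioned uniformly in the arrival rate (Proposition 1).

We then bound the average AoC using a single integral of an algebraic function (Theorem 3). For fixed service rates and deadline, we find the limiting error of the approximation in light traffic, which disproves the lower-bound statement in [1] (Theorem 4), and the exact growth in heavy traffic (Theorem 5). The latter also shows that no rational expression in the arrival rate and exponentials of it, the type of formula used in [1], can be exact when the service rates are equal (Remark 3).

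Section II sets up the model. Section III gives the exact solution, Section IV the bounds and limits, and Section V concludes. Proofs are in the appendices.

## II. Age of Computing

### A. Definition

Tasks arrive in a Poisson process of rate $\lambda$. They pass through a transmitter and then a computational node. Both have infinite buffers and serve in order of arrival, with independent exponential service times of rates $\mu_t$ and $\mu_c$. We assume $0<\lambda<\min(\mu_t,\mu_c)$ and work in steady state.

Task $k$ arrives at time $\tau_k$ and has delay $T_k$. Every task is served to completion, and it is *valid* if $T_k\le w$.

**Definition 1** ([1])**.** The hard-deadline AoC and its average are
$$c_{\rm hard}(t)=t-\max\{\tau_k:\ T_k\le w,\ \tau_k+T_k\le t\},\qquad \Theta_{\rm hard}=\lim_{t\to\infty}\frac1t\int_0^t c_{\rm hard}(u)\,du .$$

We will reverse time, so we number the servers backwards. Set
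$$\mu_1=\mu_c,\quad \mu_2=\mu_t,\quad d_i=\mu_i-\lambda,\quad \Lambda=\lambda+\mu_1+\mu_2,\quad P=\lambda\mu_1\mu_2,\quad \pi_0=\frac{d_1d_2}{\mu_1\mu_2}.$$

We use three standard facts about the stationary tandem [11, Ch. 2].

- The queue lengths are independent and geometric with ratios $\lambda/\mu_i$. In particular, the system is empty with probability $\pi_0$.
- The two sojourn times of a task are independent and exponential with rates $d_1,d_2$.
- The time reversal of the system is the stationary tandem with the servers in the opposite order.

Let $T$ be a stationary delay, and let $S_1,S_2$ be independent exponentials with rates $\mu_1,\mu_2$. Write
$$p=\Pr(T\le w),\qquad p_0=\Pr(S_1+S_2\le w).$$
The approximation of [1, Theorem 5] is
$$\hat\Theta_{\rm hard}=\mathbb E[T\mid T\le w]+\frac1{\lambda p}.\tag{1}$$

### B. The Reversed System

From now on, tasks visit server 1 and then server 2, and $\tau_1<\tau_2<\cdots$ are the arrivals after time 0. Let $V_i(t)$ be the remaining time until every task that arrived by time $t$ has left server $i$.

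The pair $V=(V_1,V_2)$ is a right-continuous Markov process. Between arrivals, each coordinate decreases at unit speed until it reaches zero. An arrival causes the jump
$$(x_1,x_2)\mapsto\big(x_1+S_1,\ \max(x_2,x_1+S_1)+S_2\big).\tag{2}$$
With common arrivals and service times, these dynamics are monotone in the initial state. Since $T_k=V_2(\tau_k)$, task $k$ is valid exactly when $V(\tau_k)$ lies in
$$\mathcal D=\{x:\ 0\le x_1\le x_2\le w\}.$$

With $\delta_0$ the unit mass at zero, define measures on $[0,b]$ by
$$\ell_b(da)=\lambda\pi_0e^{-d_2b}\big[\delta_0(da)+\mu_2e^{(\mu_2-\mu_1)a}\,da\big],\qquad \ell=\ell_w .\tag{3}$$

**Lemma 1.** *The stationary law of $V$ is*
$$\nu(dx)=\pi_0\,\delta_{(0,0)}(dx)+\ell_{x_2}(dx_1)\,dx_2.\tag{4}$$
*Let $J=\min\{k\ge1:T_k\le w\}$. The stationary AoC of the original system has the law of $\tau_J+T_J$ under $V(0)\sim\nu$. In particular, $\Theta_{\rm hard}=\mathbb E_\nu[\tau_J+T_J]$ almost surely.*

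*Proof.* See Appendix A. ∎

### C. The Time to Empty

Let $\sigma=\inf\{t\ge0:V(t)=(0,0)\}$, $m(x)=\mathbb E_x\sigma$, and $H=\mathbb E_\nu\sigma$.

**Lemma 2.** *For any $R$ with $\lambda<R<\min(\mu_1,\mu_2)$,*
$$H=\frac1{2d_1d_2}\Big[\lambda\Big(1+\frac{d_1}{d_2}+\frac{d_2}{d_1}\Big)-\mathcal I\Big],\qquad 
\mathcal I=\frac1{2\pi i}\oint_{|y|=R}\frac{\Delta(y)\,(2y^3-\Lambda y^2+P)}{(y-\lambda)^2(y-\mu_1)(y-\mu_2)}\,dy,\tag{5}$$
*where $\Delta(y)=(\Lambda-y)\sqrt{1-4P/(y(\Lambda-y)^2)}$ with the principal square root. Moreover,*
$$m(x)\le\frac{e^{\mu_1w}}{\lambda\pi_0}\qquad(x\in\mathcal D).\tag{6}$$

*Proof.* See Appendix B. ∎

## III. Exact AoC under the Hard Deadline

We first define two explicit kernels and then express the AoC through them.

### A. The Kernels

A *downcrossing* is a time $t>0$ at which $V_2$ reaches $w$ from above. Its *mark* is $V_1(t)\in[0,w]$. Let $C(t,B)$ count the downcrossings in $(0,t]$ with mark in $B$. A run of late tasks can end only after a downcrossing, and the mark determines the state at that moment. This is what makes the problem one-dimensional.

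For $s\ge0$ and $0\le y_1\le y_2$, put $u_0=\max(0,x_1-y_1,x_2-y_2)$ and
$$f_s(x,y)=P\int_{u_0}^\infty e^{-(\lambda+s)u-\mu_1[y_1-(x_1-u)^+]-\mu_2[y_2-\max(x_2-u,\,y_1)]}\,du.\tag{7}$$
By (2), this is the density of $\mathbb E_x[e^{-s\tau_1};V(\tau_1)\in dy]$.

Next, let
$$(r_0,r_1,r_2)=\big(1,\ z-\mu_1,\ (z-\mu_1)(z-\mu_2)\big),\qquad (b_0,b_1,b_2)=(1/z,\ 1,\ r_2),$$
$$\phi^k_{ij}(u)=1_{\{u\ge0\}}\sum_{\text{poles}}\operatorname{Res}\frac{e^{zu}\,b_j(z)}{z^k\,r_i(z)}.$$
For $t>0$, $x\in\mathcal D$ and $0\le a\le w$, put $x_0=0$, $(a_0,a_1,a_2)=(0,a,w)$, and
$$F(t,x,a)=e^{-\Lambda t-\mu_1(a-x_1)-\mu_2(w-x_2)}\sum_{k\ge1}P^k\det\big[\phi^k_{ij}(t+a_j-x_i)\big]_{i,j=0}^2.\tag{8}$$
Finally, for $s>0$, define
$$\Gamma(x,[0,a])=\int_0^\infty\big(F(t,x,a)-\ell([0,a])\big)\,dt,\qquad \Gamma_s(x,[0,a])=\int_0^\infty e^{-st}F(t,x,a)\,dt.\tag{9}$$

**Lemma 3.** *For $x\in\mathcal D$,*
$$\mathbb E_xC(t,[0,a])=\int_0^tF(u,x,a)\,du,\qquad \mathbb E_\nu C(t,B)=t\,\ell(B).$$
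*The improper integral defining $\Gamma$ converges. It defines a signed measure $\Gamma(x,\cdot)$ on $[0,w]$ whose density with respect to $\omega=\delta_0+\mathrm{Leb}$ is bounded uniformly in $x\in\mathcal D$.*

*Proof.* See Appendix C. ∎

### B. Average AoC

For a finite signed measure $\kappa$ on $[0,w]$ and $y\in\mathcal D$, write
$$\eta^\kappa_s(y)=\int_{\mathcal D}f_s(x,y)\,\nu(dx)+\int_{[0,w]}f_s((a,w),y)\,\kappa(da).\tag{10}$$
Also put
$$q(x)=\int_{\mathcal D}f_0(x,y)\,dy,\qquad h(x)=\int_{\mathcal D}y_2f_0(x,y)\,dy,\qquad K(x,\cdot)=\int_{\mathcal D}f_0(x,y)\Gamma(y,\cdot)\,dy.$$

Let $k(x,\cdot)$ and $l$ be bounded $\omega$-densities of $K(x,\cdot)$ and $\ell$. Adjoin to $[0,w]$ a point $*$ of $\omega$-mass one. On this space define a kernel $\mathcal K$ and functions $\mathbf u,\mathbf v$ by
$$\begin{aligned}
\mathcal K(a,a')&=k((a,w),a'),&\mathcal K(a,*)&=q(a,w),\\
\mathcal K(*,a')&=-l(a'),&\mathcal K(*,*)&=-1,\\
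\mathbf u(a)&=h(a,w),&\mathbf u(*)&=1,\\
\mathbf v(a')&=-\textstyle\int_{\mathcal D}k(x,a')\,\nu(dx),\qquad&\mathbf v(*)&=1-\textstyle\int_{\mathcal D}q\,d\nu .
\end{aligned}$$
The Fredholm determinant of a bounded kernel is the absolutely convergent series
$$\det(I+\mathcal K)=\sum_{n\ge0}\frac1{n!}\int\det[\mathcal K(a_i,a_j)]_{i,j=1}^n\,d\omega^{\otimes n}.$$

**Theorem 1.** *Let $0<\lambda<\min(\mu_t,\mu_c)$ and $0<w<\infty$. Exactly one pair, consisting of a finite signed measure $\kappa$ and a real number $\theta$, satisfies*
$$\kappa+\int_{\mathcal D}\eta^\kappa_0(y)\,\Gamma(y,\cdot)\,dy=\theta\,\ell,\qquad \int_{\mathcal D}\eta_0^\kappa(y)\,dy=1.\tag{11}$$
*Moreover, $\det(I+\mathcal K)\ne0$, and*
$$\Theta_{\rm hard}=\theta+\int_{\mathcal D}y_2\,\eta_0^\kappa(y)\,dy
=\int_{\mathcal D}h\,d\nu+\frac{\det(I+\mathcal K+\mathbf u\otimes\mathbf v)}{\det(I+\mathcal K)}-1.\tag{12}$$

*Proof.* See Appendix D. ∎

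An approximate solution of (11) can be checked through its residual, and the check does not deteriorate near saturation. Below, $\|\cdot\|$ is the total variation norm.

**Proposition 1.** *Let $\tilde\kappa$ satisfy the second equation in (11). Choose $\tilde\theta$ so that the residual*
$$\rho=\tilde\kappa+\int_{\mathcal D}\eta_0^{\tilde\kappa}(y)\Gamma(y,\cdot)\,dy-\tilde\theta\ell$$
*has total mass zero, and let $\tilde\Theta=\tilde\theta+\int_{\mathcal D}y_2\eta_0^{\tilde\kappa}(y)\,dy$. Then*
$$|\tilde\Theta-\Theta_{\rm hard}|\le A\,\|\rho\|\,\Theta_{\rm hard},$$
*where $A$ depends on $\mu_t,\mu_c,w$ but not on $\lambda\in(0,\min(\mu_t,\mu_c))$.*

*Proof.* See Appendix E. ∎

### C. Distribution of the AoC

**Theorem 2.** *Under the assumptions of Theorem 1, for each $s>0$ the equation*
$$\kappa_s+\int_{\mathcal D}\eta_s^{\kappa_s}(y)\,\Gamma_s(y,\cdot)\,dy=\frac{\ell}{s}\tag{13}$$
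*has exactly one solution among finite signed measures, and*
$$\mathbb E\,e^{-s\,c_{\rm hard}(0)}=\int_{\mathcal D}e^{-sy_2}\,\eta_s^{\kappa_s}(y)\,dy.$$

*Proof.* See Appendix F. ∎

**Remark 1** (Computation Throughput)**.** By the ergodic theorem, valid tasks occur at rate exactly $\lambda p$. The throughput formula given as an approximation in [1, Proposition 1] is therefore exact at every stable load.

## IV. Bounds and Limiting Regimes

### A. Bounds at Every Stable Load

**Theorem 3.** *Under the assumptions of Theorem 1, with $H$ given by (5),*
$$\max\Big\{\frac1{2\lambda p},\ H-\frac{e^{\mu_cw}}{\lambda\pi_0}\Big\}\le\Theta_{\rm hard}\le H+\frac1{\lambda p}+w.\tag{14}$$

*Proof.* See Appendix G. ∎

The second lower bound is intended for loads near saturation, where $H$ dominates the other terms.

### B. Light Traffic

**Theorem 4.** *Fix $\mu_t,\mu_c$ and $0<w<\infty$. Let $(S_1',S_2')$ be an independent copy of $(S_1,S_2)$. As $\lambda\downarrow0$,*
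$$\Theta_{\rm hard}=\hat\Theta_{\rm hard}-\gamma+O(\lambda),$$
*where*
$$\gamma=\mathbb E\big[(S_1+\max(S_2,S_1')+S_2'-w)^+\ \big|\ S_1+S_2\le w,\ S_1'+S_2'\le w\big]>0.$$

*Proof.* See Appendix H. ∎

**Remark 2** (No Lower Bound)**.** The relative error of (1) vanishes in light traffic, as [1] anticipated. However, $\hat\Theta_{\rm hard}>\Theta_{\rm hard}$ for all sufficiently small $\lambda$, contrary to [1, Remark 3]. A valid task can make a closely following task late, so at light load valid tasks are spaced more evenly than Poisson points.

### C. Heavy Traffic

**Theorem 5.** *Fix $\mu_t,\mu_c$ and $0<w<\infty$. Let $\mu=\min(\mu_t,\mu_c)$ and $d=\mu-\lambda\downarrow0$. If $\mu_t\ne\mu_c$, then*
$$\Theta_{\rm hard}=\frac{\mu}{d^2}+O(d^{-1}),\qquad\hat\Theta_{\rm hard}=O(d^{-1}).\tag{15}$$
*If $\mu_t=\mu_c$, then*
$$\Theta_{\rm hard}=\frac{3\sqrt3}{2\pi}\,\frac{\mu}{d^2}\ln\frac\mu d+O(d^{-2}),\qquad\hat\Theta_{\rm hard}=O(d^{-2}).\tag{16}$$
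*In both cases, $\Theta_{\rm hard}/\hat\Theta_{\rm hard}\to\infty$ and $\Theta_{\rm hard}/H\to1$.*

*Proof.* See Appendix I. ∎

**Remark 3** (Form of the Exact Answer)**.** For fixed service rates and deadline, the M/M/1-M/M/1 formulas of [1] are rational functions of $\lambda$ and finitely many exponentials $e^{b\lambda}$. Any such function is meromorphic at $\lambda=\mu$, so it cannot have the growth in (16). Hence no formula of that type equals $\Theta_{\rm hard}$ on $0<\lambda<\mu$ when $\mu_t=\mu_c=\mu$.

## V. Conclusion and Future Directions

We determined the mean and the Laplace transform of the hard-deadline AoC in every stable M/M/1-M/M/1 system. The independence approximation is slightly pessimistic in light traffic. In heavy traffic it misses the dominant term, which is the mean time for the system to empty.

Two questions remain. The first is to treat non-exponential service times, for which the time reversal and the determinantal kernel used here are unavailable. The second is to decide whether $\Theta_{\rm hard}$ has a unique minimizing arrival rate.

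## References

[1] X. Chen, Y. Zhuang, and K. Yang, "Age of computing: A metric of computation freshness in communication and computation cooperative networks," *IEEE Trans. Mobile Comput.*, 2025; arXiv:2403.05007.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

[3] F. Chiariotti, O. Vikhrova, B. Soret, and P. Popovski, "Peak age of information distribution for edge computing with wireless links," arXiv:2004.05088.

[4] F. Miguelez, U. Ayesta, J. Doncel, and M. D. Ugarte, "On the age of information in single-server queues with aged updates," arXiv:2506.19648.

[5] N. Akar and M. Telek, "Age of processed information in age-threshold edge/cloud offloading with task buffering: A Fredholm integral equation approach," arXiv:2612.16565.

[6] C. Kam, S. Kompella, G. D. Nguyen, J. E. Wieselthier, and A. Ephremides, "On the age of information with packet deadlines," *IEEE Trans. Inf. Theory*, 2018.

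[7] Y. Inoue, "Analysis of the age of information with packet deadline and infinite buffer capacity," in *Proc. IEEE ISIT*, 2018.

[8] J. P. C. Blanc, "The relaxation time of two queueing systems in series," *Stochastic Models*, 1985.

[9] A. B. Dieker and J. Warren, "Determinantal transition kernels for some interacting particles on the line," arXiv:0707.1843.

[10] K. Johansson and M. Rahman, "On inhomogeneous polynuclear growth," arXiv:2010.07357.

[11] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[12] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, online monograph, 2002.

[13] F. Smithies, *Integral Equations*. Cambridge Univ. Press, 1958.

## Appendix A: Proof of Lemma 1

At time 0, the time $X$ since the last arrival is exponential with rate $\lambda$. It is independent of that task's sojourn times $U_1,U_2$, and
$$V(0)=\big((U_1-X)^+,\ (U_1+U_2-X)^+\big).$$
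On $\{x_1>0\}$ this vector has density
$$\int_0^\infty\lambda e^{-\lambda u}\,d_1d_2\,e^{-d_1(x_1+u)-d_2(x_2-x_1)}\,du=\lambda\pi_0\mu_2\,e^{-d_2x_2+(\mu_2-\mu_1)x_1}.$$
The event $X>U_1$ has probability $d_1/\mu_1$. Given this event, $V_2(0)$ has mass $d_2/\mu_2$ at zero and density $(\lambda d_2/\mu_2)e^{-d_2x_2}$. This proves (4).

Tasks leave in order of arrival. Time reversal therefore maps a task present during $[\tau,\tau+T]$ to one present during $[-\tau-T,-\tau]$, and preserves validity. The last valid task completed before time 0 becomes the first valid task to arrive after time 0. Its new completion time is $-\tau=c_{\rm hard}(0)$. The stationary system is ergodic, so $\Theta_{\rm hard}=\mathbb E\,c_{\rm hard}(0)$ almost surely. ∎

## Appendix B: Proof of Lemma 2

For $s\ge0$, put $\Lambda_s=\Lambda+s$. The cubic $y(\Lambda_s-y)^2-4P$ is negative at $0$ and $\Lambda_s$, nonnegative at $\lambda$, and positive at $\mu_1,\mu_2$. Its roots therefore satisfy
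$$0<e_1\le\lambda<\mu_1,\mu_2<e_2<e_3 .$$
Let $\Delta_s(y)=\sqrt{e_2-y}\,\sqrt{e_3-y}\,\sqrt{1-e_1/y}$. It is analytic in $\{|y|<e_2\}\setminus[0,e_1]$, and $\Delta_s^2=(\Lambda_s-y)^2-4P/y$.

On the annulus $e_1<|y|<e_2$ we have $|y(\Lambda_s-y)^2|>4P$. There $\Delta_s$ is given by the formula for $\Delta$ with $\Lambda_s$ in place of $\Lambda$. Also put
$$n_s(y)=2y^3-\Lambda_sy^2+P,\qquad q_i(y)=(y-\lambda)(y-\mu_i)-sy.$$

**Step 1.** We derive a boundary relation. Start the queue lengths $(Q_1,Q_2)$ at zero and let
$$\Phi_s(\xi,\zeta)=\int_0^\infty e^{-st}\,\mathbb E[\xi^{Q_1(t)}\zeta^{Q_2(t)}]\,dt.$$
For $0<|\xi|,|\zeta|\le1$, the forward equations give
$$\Big(\Lambda_s-\lambda\xi-\frac{\mu_1\zeta}\xi-\frac{\mu_2}\zeta\Big)\Phi_s(\xi,\zeta)=1+\mu_1\Big(1-\frac\zeta\xi\Big)\Phi_s(0,\zeta)+\mu_2\Big(1-\frac1\zeta\Big)\Phi_s(\xi,0).$$

Take $s$ large. For $0<y\le e_1$, set $z=(\Lambda_s-y+i|\Delta_s(y)|)/2$. Then $y+z+\bar z=\Lambda_s$, $yz\bar z=P$, and $\operatorname{Re}z>\max(\mu_1,\mu_2)$. The choice $\xi=y/\lambda$, $\zeta=\mu_2/z$ makes the left side vanish, so
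$$1+(\mu_1-\bar z)\Phi_s(0,\mu_2/z)+(\mu_2-z)\Phi_s(y/\lambda,0)=0.$$
Let $\Psi(z)=\Phi_s(0,\mu_2/z)/r_2(z)$. Multiplying by $\mu_2-\bar z$ and taking imaginary parts gives
$$\operatorname{Im}\Psi(z)=-\frac{\operatorname{Im}z}{|r_2(z)|^2}=-\frac{y^2\,|\Delta_s(y)|}{2\mu_1\mu_2\,q_1(y)q_2(y)}.\tag{17}$$
Here we used $|z-\mu_1|^2=\mu_1q_2(y)/y$ and $|z-\mu_2|^2=\mu_2q_1(y)/y$.

**Step 2.** We recover $\Phi_s(0,0)$. The function $E(z)=z(\Lambda_s-z)+P/z$ takes the same value at $y$, $z$ and $\bar z$, and $E'(y)=-n_s(y)/y^2$. In the half-plane $\operatorname{Re}z>\max(\mu_1,\mu_2)$, the product $\Psi E'$ is analytic and equals $-2\Phi_s(0,0)/z+O(z^{-2})$ at infinity.

Integrate $\Psi E'$ upwards along the curve formed by the points $\bar z(y)$ and $z(y)$. Deforming this curve to a large right semicircle shows that the integral is $-2\pi i\,\Phi_s(0,0)$. Pairing conjugate points shows that it also equals $2i\int_0^{e_1}\operatorname{Im}\Psi(z(y))\,(-E'(y))\,dy$. By (17),
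$$2\mu_1\mu_2\Phi_s(0,0)=\frac1\pi\int_0^{e_1}\frac{|\Delta_s|\,n_s}{q_1q_2}\,dy=-\frac1{2\pi i}\oint\frac{\Delta_s\,n_s}{q_1q_2}\,dy.$$
The last contour closely surrounds $[0,e_1]$, on whose upper side $\Delta_s=i|\Delta_s|$.

**Step 3.** We enlarge the contour to $|y|=R$, first assuming $\mu_1\ne\mu_2$. This crosses the smaller zero $\lambda-\varepsilon_i$ of each $q_i$, where $\varepsilon_i>0$ solves
$$\varepsilon_i(d_i+\varepsilon_i+s)=s\lambda.\tag{18}$$
At $y=\lambda-\varepsilon_2$, the other zero of $q_2$ is $y^+=\lambda\mu_2/y$. For large $s$,
$$\Delta_s=y^+-\mu_1,\quad n_s=y(y-\mu_1)(y-y^+),\quad q_2'=y-y^+,\quad q_1=(y-\lambda)(\mu_2-\mu_1).$$
The residue is therefore $\lambda d_1/\varepsilon_2+\lambda+\mu_1(d_1+\varepsilon_2)/(\mu_2-\mu_1)$. The other residue follows by symmetry. Writing $\mathcal I_s=\frac1{2\pi i}\oint_{|y|=R}\Delta_sn_s/(q_1q_2)\,dy$, we obtain
$$2\mu_1\mu_2\Phi_s(0,0)=\frac{\lambda d_1}{\varepsilon_2}+\frac{\lambda d_2}{\varepsilon_1}+2\lambda+\frac{\mu_1(d_1+\varepsilon_2)-\mu_2(d_2+\varepsilon_1)}{\mu_2-\mu_1}-\mathcal I_s.\tag{19}$$

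Both sides are analytic in $s>0$, so (19) holds for every $s>0$. The numerator of the last fraction is jointly analytic in $(\mu_1,\mu_2,s)$, also near $s=0$, and vanishes when $\mu_1=\mu_2$. That fraction thus extends analytically, and (19) extends to equal rates by continuity.

**Step 4.** We let $s\downarrow0$. By (18), $\lambda/\varepsilon_i=d_i/s+1+\lambda/d_i+O(s)$. The last fraction in (19) equals $\lambda-\mu_1-\mu_2+O(s)$, and $\mathcal I_s=\mathcal I+O(s)$. Hence
$$\Phi_s(0,0)=\pi_0/s+\pi_0H^*+O(s),$$
where $H^*$ is the expression for $H$ in (5).

Stationarity and the strong Markov property give $\pi_0/s=\mathbb E_\nu[e^{-s\sigma}]\,\Phi_s(0,0)$. Thus $(1-\mathbb E_\nu e^{-s\sigma})/s\to H^*$, and monotone convergence gives $H=H^*$.

Finally, the cycles between successive emptyings have mean $1/(\lambda\pi_0)$. With probability $e^{-\mu_1w}$, the first task of a cycle has $S_1\ge w$ and so creates a state that dominates every $x\in\mathcal D$. Monotonicity gives (6). ∎

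## Appendix C: Proof of Lemma 3

**Step 1.** We prove a determinantal formula. Let
$$\xi(k)=\big(\tau_k,\ \tau_k+V_1(\tau_k),\ \tau_k+V_2(\tau_k)\big),$$
and allow any ordered initial value $\xi(0)=x=(x_0,x_1,x_2)$. Put $\boldsymbol\mu=(\lambda,\mu_1,\mu_2)$ and
$$G_k(x,y)=\Pr{}_x\big(\tau_k\le y_0<\tau_{k+1},\ \xi_1(k)\le y_1,\ \xi_2(k)\le y_2\big).$$
Let $\psi^k_{ij}$ be the distribution supported on $[0,\infty)$ with Laplace transform $\tilde b_j/(z^kr_i)$, where $\tilde b=(1/z,\,1,\,z-\mu_1)$. We claim that
$$G_k(x,y)=P^ke^{-\boldsymbol\mu\cdot(y-x)}\det\big[\psi^k_{ij}(y_j-x_i)\big]\tag{20}$$
for $k\ge1$, $x_0<y_0\le y_1\le y_2$ and $x_2<y_2$.

First take $y_0<y_1<y_2$. Let $\chi$ be a smooth probability density supported in $(-\epsilon,\epsilon)$, with $2\epsilon$ smaller than both gaps of $y$. Define row vectors
$$R_i^k(u)=\big((\psi^k_{ij}*\chi)(y_j-u)\big)_{j=0}^2 .$$
They are smooth, vanish for large $u$, and satisfy
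$$(R_i^{k+1})'=-R_i^k,\qquad (e^{\mu_iu}R_i^k)'=-e^{\mu_iu}R^k_{i-1}\quad(i=1,2).\tag{21}$$
Writing determinants as wedge products, set
$$W_k(x)=P^ke^{\boldsymbol\mu\cdot x}\,R_0^k(x_0)\wedge R_1^k(x_1)\wedge R_2^k(x_2).$$

Let $Z_i(u)=e^{\mu_i(x_i\vee u)}R_i^{k+1}(x_i\vee u)$. By (21), $Z_i'(u)$ is a scalar multiple of $R_{i-1}^{k+1}(u)$ for almost every $u$. Integrating out the second service time gives
$$\mathbb E_xW_k(\xi(1))=P^{k+1}e^{\lambda x_0}\int_{x_0}^\infty R_0^k(u)\wedge\Big[e^{\mu_1(x_1\vee u)}\int_{x_1\vee u}^\infty R_1^k(v)\wedge Z_2(v)\,dv\Big]du.$$
Since $R_1^{k+1}\wedge Z_2'=0$, integration by parts turns the bracket into $Z_1(u)\wedge Z_2(x_1\vee u)$. For the same reason, the derivative of the bracket is $Z_1'(u)\wedge Z_2(x_1\vee u)$, whose wedge product with $R_0^{k+1}(u)$ is zero. A second integration by parts gives $\mathbb E_xW_k(\xi(1))=W_{k+1}(x)$. Hence $W_k(x)=\mathbb E_xW_0(\xi(k))$.

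Only the identity permutation contributes to $W_0$. Indeed, $\psi^0_{ij}$ is supported at zero when $i<j$. For any other permutation, the smallest displaced index $i$ is sent to some $j>i$, and some $i'>i$ is sent to $i$. A nonzero term would require
$$x_i>y_j-\epsilon>y_i+\epsilon>x_{i'},$$
which contradicts the ordering of $x$.

On $[0,\infty)$, the diagonal entries $\psi^0_{ii}(u)$ are $1$, $e^{\mu_1u}$ and $e^{\mu_2u}$. Also,
$$G_0(x,y)=e^{-\lambda(y_0-x_0)}\prod_i1_{\{x_i\le y_i\}}.$$
So $W_0(x)$ is the mollification in $y$ of $e^{\boldsymbol\mu\cdot y}G_0(x,y)$. Since $G_k(x,y)=\mathbb E_xG_0(\xi(k),y)$, the same relation holds between $W_k$ and $G_k$.

For $k\ge1$, the function $\psi^k_{ij}$ is continuous everywhere when $j\le i$. When $j>i$, it is smooth at the positive argument $y_j-x_i$. The function $G_k$ is continuous in $y$. Letting $\epsilon\downarrow0$, and then allowing ties in $y$, proves (20).

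**Step 2.** We count downcrossings. Start from a state in $\mathcal D$, with $x_0=0$. A downcrossing at time $t$ with mark at most $a$ occurs exactly when, for some $k\ge1$,
$$\tau_k<t<\tau_{k+1},\qquad\xi_1(k)\le t+a,\qquad\xi_2(k)=t+w.$$
Condition on everything except the second service time of task $k$. This shows that the mean intensity of this event is the right derivative of $G_k$ in $y_2$ at $y=(t,t+a,t+w)$. It is at most $\mu_2\Pr(\tau_k\le t<\tau_{k+1})$.

Differentiating (20) multiplies $\tilde b_2$ by $z-\mu_2$, which gives $b_2$. Summing over $k$ yields (8) and proves its convergence.

In steady state, a task with sojourn times $u,v$ is followed by a downcrossing before the next arrival with probability $e^{-\lambda(u+v-w)}1_{\{u+v>w\}}$. The mark is $(w-v)^+$. Integrating against $\lambda d_1d_2e^{-d_1u-d_2v}\,du\,dv$ gives the rate $\ell$ in (3).

**Step 3.** We prove convergence. Run systems from $x\in\mathcal D$ and $x'\sim\nu$ with common inputs. They agree once the system started from the coordinatewise maximum $x\vee x'$ has emptied.

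An arrival that finds $x'$ and has $S_1\ge w$ creates a state dominating $x\vee x'$. Just after a stationary arrival, the queue lengths have their stationary law conditioned on $Q_1\ge1$, an event of probability $\lambda/\mu_1$. Therefore
$$\mathbb E\,m(x\vee x')\le L:=e^{\mu_1w}\mu_1H/\lambda<\infty .$$

Let $N(t)$ be either $C(t,B)$ or the number of valid arrivals in $(0,t]$. Let $\bar N$ be its stationary rate, namely $\ell(B)$ or $\lambda p$. The two coupled counts differ by at most one plus the number of arrivals before coupling, and their difference is constant afterwards. Hence
$$\mathcal G_t(x):=\mathbb E_xN(t)-\bar Nt$$
is bounded in absolute value by $1+\lambda L$ and converges to a limit $\mathcal G(x)$.

For downcrossings, $\mathcal G(x)=\Gamma(x,B)$ is the expected difference of the counts before coupling, so it is a signed measure in $B$. A positive mark equals $w$ minus the second sojourn time of the last task. That sojourn time contains an independent exponential summand of rate $\mu_2$. Summing over the initial state and the arrivals before coupling gives
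$$|\Gamma(x,B)|\le\mu_2(1+\lambda L)\,\mathrm{Leb}(B),\qquad B\subset(0,w].$$
This proves the lemma.

**Step 4.** We record an identity for later use. Let $\varsigma$ be a stopping time of finite mean with $V(\varsigma)\in\mathcal D$. The strong Markov property gives
$$\mathbb EN(t)-\bar Nt=\mathbb E\big[N(t\wedge\varsigma)-\bar N\cdot(t\wedge\varsigma)\big]+\mathbb E\big[\mathcal G_{t-\varsigma}(V(\varsigma));\,\varsigma\le t\big].$$
Letting $t\to\infty$, we obtain
$$\mathbb E\big[N(\varsigma)-\bar N\varsigma+\mathcal G(V(\varsigma))\big]=\begin{cases}\mathcal G(x),&V(0)=x\in\mathcal D,\\0,&V(0)\sim\nu.\end{cases}\tag{22}$$

This applies to $\sigma$, to $\tau_J$, and to the first downcrossing time. Indeed, $\sigma$ has finite mean by Lemma 2, and it is followed by independent, identically distributed cycles of finite mean. The first task of a cycle is valid with probability $p_0\in(0,1)$, and otherwise the cycle contains a downcrossing. Wald's identity bounds the other two means, under $\nu$ and uniformly on $\mathcal D$. ∎

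## Appendix D: Proof of Theorem 1

**Step 1.** We construct a solution. Set
$$\kappa(B)=\mathbb E_\nu C(\tau_J,B),\qquad\theta=\mathbb E_\nu\tau_J.$$
Both are finite. Call each downcrossing before $\tau_J$ an *opportunity*, and count time 0 as an opportunity if $V(0)\in\mathcal D$.

A valid task finds $V_2<w$, whereas $V_2>w$ just after an invalid arrival. Thus task $J$ is the first arrival after exactly one opportunity. Conversely, if the first arrival after an opportunity is valid, it is task $J$. Summing over opportunities with the strong Markov property shows that $V(\tau_J)$ has density $\eta_0^\kappa$.

This gives the second equation in (11). The first is (22) for downcrossings, with $\varsigma=\tau_J$ and initial law $\nu$. Lemma 1 now gives the first equality in (12).

**Step 2.** We factor the equation. For $x\in\mathcal D$, let $\Pi(x,\cdot)$ be the law of the first mark. Let $\Pi'(x,\cdot)$ be the part of this law on which the first task is invalid.

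Identify $a\in[0,w]$ with the state $(a,w)$, so that $\Pi,\Pi',\Gamma,K$ act on measures on $[0,w]$ from the right. Write $\equiv$ for equality modulo multiples of $\ell$. Applying (22) at the first downcrossing gives
$$\Gamma(x,\cdot)\equiv\Pi(x,\cdot)(I+\Gamma),\qquad x\in\mathcal D.$$
Taking $x=(a,w)$ gives $(I-\Pi)(I+\Gamma)\equiv I$. Integrating against $f_0((a,w),x)\,dx$ over $\mathcal D$ gives $K\equiv(\Pi-\Pi')(I+\Gamma)$. Therefore
$$(I-\Pi)(I+\Gamma)\equiv I,\qquad I+K\equiv(I-\Pi')(I+\Gamma).\tag{23}$$

From any state in $\mathcal D$, with probability $e^{-\lambda w}$ no task arrives within time $w$, and then the system empties. This has two consequences.

- We have $\Pi(x,\cdot)\ge e^{-\lambda w}\Pi((0,0),\cdot)$. So $\Pi$ is a strict contraction on measures of total mass zero, and $I-\Pi$ is invertible on that space.
- We have $q(x)\ge q_*:=e^{-\lambda w}p_0$. Since $\Pi'(x,[0,w])=1-q(x)$, it follows that $\|(I-\Pi')^{-1}\|\le1/q_*$.

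**Step 3.** We prove uniqueness with a quantitative bound. Let $(\tilde\kappa,\tilde\theta)$ satisfy the second equation in (11), with a residual $\rho$ of total mass zero in the first. Put $e=\tilde\kappa-\kappa$. Then $\int q\,de=0$ and $e(I+K)\equiv\rho$.

The measure $e(I-\Pi')$ has total mass $\int q\,de=0$. Hence it equals $\alpha(I-\Pi)$ for some $\alpha$ of total mass zero. By (23), $\alpha\equiv\rho$. Both have mass zero while $\ell$ has positive mass, so $\alpha=\rho$. Thus
$$e=\rho(I-\Pi)(I-\Pi')^{-1},\qquad\|e\|\le2\|\rho\|/q_*.\tag{24}$$
For $\rho=0$ this gives $\tilde\kappa=\kappa$, and then $\tilde\theta=\theta$.

**Step 4.** We pass to determinants. By (11) and Lemma 3, $\kappa$ has a bounded $\omega$-density. Extend this density to a function $\mathbf z$ by setting $\mathbf z(*)=\theta$. Then (11) and the first equality in (12) read
$$\mathbf z(I+\mathcal K)=\mathbf v,\qquad\Theta_{\rm hard}=\int_{\mathcal D}h\,d\nu+\langle\mathbf z,\mathbf u\rangle .$$
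By Step 3, the homogeneous equation has only the zero solution in $L^2(\omega)$. For a bounded kernel on a finite measure space, Fredholm's theorem [13] then says that $I+\mathcal K$ is invertible and $\det(I+\mathcal K)\ne0$. The rank-one identity
$$\det(I+\mathcal K+\mathbf u\otimes\mathbf v)=\det(I+\mathcal K)\,\big(1+\langle\mathbf v(I+\mathcal K)^{-1},\mathbf u\rangle\big)$$
completes the proof. ∎

## Appendix E: Proof of Proposition 1

Write $|\ell|=\ell([0,w])$, $\bar\Gamma(y)=\Gamma(y,[0,w])$ and $e=\tilde\kappa-\kappa$. The function $\eta_0^{\tilde\kappa}-\eta_0^\kappa$ has integral zero and $L^1$ norm at most $\|e\|$. Taking total masses gives
$$(\tilde\theta-\theta)|\ell|=e([0,w])+\int_{\mathcal D}(\eta_0^{\tilde\kappa}-\eta_0^\kappa)(y)\,\big[\bar\Gamma(y)-\bar\Gamma(0,0)\big]\,dy.$$
By (22) at $\sigma$, the bracket equals $\mathbb E_yC(\sigma,[0,w])-|\ell|\,m(y)$. The expected count is at most $e^{\lambda w}$, because after each downcrossing the system empties before the next arrival with probability $e^{-\lambda w}$. Using (6) and $|\ell|\ge\lambda\pi_0e^{-d_2w}$, we get
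$$|\tilde\Theta-\Theta_{\rm hard}|\le|\tilde\theta-\theta|+w\|e\|\le\frac{2e^{\mu_2w}+e^{\mu_1w}+\mu_1w}{\lambda\pi_0}\,\|e\|.$$

Markov's inequality gives $\Pr_\nu(\tau_J\le t)\le\lambda pt$, and hence
$$\Theta_{\rm hard}\ge\mathbb E_\nu\tau_J\ge\frac1{2\lambda p}.\tag{25}$$
Since $p\le d_1d_2w^2/2$, it follows that $1/(\lambda\pi_0)\le\mu_1\mu_2w^2\,\Theta_{\rm hard}$. Now apply (24) with $q_*\ge e^{-\mu_1w}p_0$. ∎

## Appendix F: Proof of Theorem 2

Let $\kappa_s(B)=\mathbb E_\nu\int_{(0,\tau_J]}e^{-st}\,C(dt,B)$. The decomposition over opportunities in Appendix D shows that $\eta_s^{\kappa_s}$ is the density of $\mathbb E_\nu[e^{-s\tau_J};V(\tau_J)\in dy]$. Together with Lemma 1, this gives the stated transform.

Under $\nu$, the expected discounted count of all downcrossings is $\ell/s$. Splitting it at $\tau_J$ gives (13).

For uniqueness, let $\Pi_s,\Pi_s'$ be $\Pi,\Pi'$ discounted at the first downcrossing time. An arrival must precede that time, so both have norm at most $\lambda/(\lambda+s)<1$. Summing over successive downcrossings gives $I+\Gamma_s=(I-\Pi_s)^{-1}$ on $[0,w]$. The linear part of (13) is therefore
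$$I+(\Pi_s-\Pi_s')(I-\Pi_s)^{-1}=(I-\Pi_s')(I-\Pi_s)^{-1},$$
which is invertible. ∎

## Appendix G: Proof of Theorem 3

Let $g$ be the function $\mathcal G$ of Appendix C for the count of valid arrivals. By monotone coupling, $g$ is nonincreasing and $g(0,0)\ge0$. Applying (22) under $\nu$ at $\tau_J$ and at $\sigma$ gives
$$\mathbb E_\nu\tau_J=\frac{1+\mathbb E_\nu\, g(V(\tau_J))}{\lambda p},\qquad 0\le g(0,0)\le\lambda pH.\tag{26}$$
Thus $\mathbb E_\nu\tau_J\le1/(\lambda p)+H$. Since $T_J\le w$, the upper bound follows.

The first lower bound is (25). For the second, $\sigma$ is at most the first emptying time after $\tau_J$. Hence $H\le\mathbb E_\nu\tau_J+\sup_{\mathcal D}m$, and (6) applies. ∎

## Appendix H: Proof of Theorem 4

**Step 1.** We bound $g(0,0)$. Fix $R=\min(\mu_1,\mu_2)/2$ in (5). Then $\mathcal I$ is analytic in $\lambda$ near zero. At $\lambda=0$ its integrand has no singularity inside the circle, so $\mathcal I=O(\lambda)$ and $H=O(\lambda)$. By (26), $g(0,0)=O(\lambda^2)$.

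**Step 2.** We expand $g(y)$ uniformly in $y\in\mathcal D$. With common inputs, $g(0,0)-g(y)$ is the expected number of tasks that are valid when the system starts empty but invalid when it starts from $y$.

Suppose the first task arrives at time $u$ with service times $S_1',S_2'$. Its delay in the system started from $y$ is
$$\max\big\{S_1'+S_2',\ \max(y_1+S_1',y_2)+S_2'-u\big\}.$$
Only $u\le w$ can affect its validity. Integrating against $\lambda e^{-\lambda u}\,du$ shows that it contributes $\lambda\beta(y)+O(\lambda^2)$, where
$$\beta(y)=\mathbb E\big[(\max(y_1+S_1',y_2)+S_2'-w)^+;\ S_1'+S_2'\le w\big]\in[0,w].$$

Later tasks contribute only if $\tau_1\le w$ and they arrive before the system started from $y$ has emptied. By (2), each jump of $V_2$ is at most $S=S_1+S_2$. So $V_2$ is dominated by the workload of an M/G/1 queue with service time $S$. For small $\lambda$, the expected number of such tasks is therefore at most
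$$\lambda w\cdot\lambda\,\frac{w+\mathbb ES}{1-\lambda\mathbb ES}=O(\lambda^2).$$
It follows that $g(y)=-\lambda\beta(y)+O(\lambda^2)$.

**Step 3.** We find the limiting law of $V(\tau_J)$. For $x\in\mathcal D$, the densities $f_0(x,\cdot)$ and $f_0((0,0),\cdot)$ differ by at most $2\lambda w$ in $L^1$. The total mixing mass $\nu(\mathcal D)+\kappa([0,w])$ in (10) is at most $1/q_*$, because $\eta_0^\kappa$ integrates to one.

Hence $\eta_0^\kappa$ is within $O(\lambda)$ in $L^1$ of a constant multiple of $f_0((0,0),\cdot)$ on $\mathcal D$. After normalizing, the law of $V(\tau_J)$ is within $O(\lambda)$ of the law of $(S_1,S_1+S_2)$ given $S\le w$. Consequently,
$$\mathbb E_\nu\beta(V(\tau_J))=p_0\gamma+O(\lambda),\qquad\mathbb E_\nu T_J=\mathbb E[S\mid S\le w]+O(\lambda).$$
Also $p=p_0+O(\lambda)$ and $\mathbb E[T\mid T\le w]=\mathbb E[S\mid S\le w]+O(\lambda)$. Lemma 1 and (26) now give the expansion.

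Finally, $\gamma>0$ because the event $\{S_1>w/2,\ S_2'>w/2\}$ has positive conditional probability. ∎

## Appendix I: Proof of Theorem 5

A task finds the system empty with probability $\pi_0$, so $p\ge\pi_0p_0$. By (1) and (14),
$$\hat\Theta_{\rm hard}=O(1/\pi_0),\qquad\Theta_{\rm hard}=H+O(1/\pi_0).$$
Here $1/\pi_0$ has order $d^{-1}$ for unequal rates and $d^{-2}$ for equal rates. It remains to expand $H$.

**Step 1.** Suppose the rates are unequal. Formula (5) is symmetric, so assume $\mu_1<\mu_2$. Move the circle to a fixed radius in $(\mu_1,\mu_2)$, on which the integrand stays bounded as $\lambda\uparrow\mu_1$. Only the pole at $\mu_1$ is crossed. There,
$$\Delta(\mu_1)=d_2,\qquad n_0(\mu_1)=\mu_1d_1(\mu_1-\mu_2),$$
so the residue is $\mu_1d_2/d_1$. Therefore $\mathcal I=-\mu_1d_2/d_1+O(1)$, and
$$H=\frac{\lambda+\mu_1}{2d_1^2}+O(d_1^{-1})=\frac{\mu}{d^2}+O(d^{-1}).$$

**Step 2.** Suppose the rates are equal. Rescale time so that $\mu=1$ and $\lambda=1-d$. Take $y=(1-d/2)e^{i\varphi}$ with $|\varphi|\le\pi$. Both $y-1$ and $y-\lambda$ have modulus of exact order $d+|\varphi|$, and both equal $i\varphi+O(d+\varphi^2)$. Direct expansion gives
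$$n_0(y)=(y-1)^2(2y+1)+d(y^2-1),$$
$$y\Delta(y)^2=(y-1)^2(y-4)+2d(y-1)(y-2)+d^2y.$$
The integrand in (5) is thus $O(1/(d+|\varphi|))$. For a large fixed $M$, the ranges $|\varphi|\le Md$ and $|\varphi|\ge1/M$ contribute $O(1)$.

In the remaining range, up to factors $1+O(d/|\varphi|+|\varphi|)$,
$$n_0=-3\varphi^2,\qquad\Delta^2=3\varphi^2,\qquad(y-\lambda)^2(y-1)^2=\varphi^4,\qquad \frac{dy}{2\pi i}=\frac{d\varphi}{2\pi}.$$
Since $\Delta/(\Lambda-y)$ has positive real part and $\Lambda-y$ is close to 2, we have $\Delta=\sqrt3\,|\varphi|$ up to such a factor. The errors integrate to $O(1)$, so
$$\mathcal I=-\frac{3\sqrt3}{2\pi}\int_{Md\le|\varphi|\le1/M}\frac{d\varphi}{|\varphi|}+O(1)=-\frac{3\sqrt3}{\pi}\ln\frac1d+O(1).$$
Substituting in (5) gives $H=\frac{3\sqrt3}{2\pi}\,d^{-2}\ln(1/d)+O(d^{-2})$. Restoring the time scale proves (16). The two ratio limits follow from these expansions. ∎
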